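# NEWTON'S METHOD FOR COMPLEX POLYNOMIAL SYSTEMS WITHOUT ZEROS AT INFINITY: BASINS OF POSITIVE DENSITY AND A GENERALLY CONVERGENT COMBINED METHOD

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We consider systems of $n$ complex polynomial equations in $n$ unknowns, of a common degree $d\ge2$ and without zeros at infinity. We prove that Newton's method converges to each simple solution from a set of starting points of positive lower density in $\mathbb C^n$. For $n\ge2$ we then show that Newton's method can be combined with finitely many explicit Newton-like methods, in an order depending only on $n$, with the following effect. In every degree $d\ge2$ the iteration converges, with $R$-order at least two, for an open set of full measure of pairs (system, starting point). Two examples show the need for a hypothesis at infinity and for the additional methods.

*Mathematics Subject Classification.* 65H10, 65H20, 37F80, 32H50.

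*Key words and phrases.* Newton-like method, polynomial system, basin of attraction, general convergence, trace of a holomorphic form.

## 1. INTRODUCTION

This paper deals with the starting points from which one can approximate a solution $x^*$ of

$$F(x)=0, \tag{1}$$

where $F$ belongs to the space $\mathcal P_d$ of polynomial maps $\mathbb C^n\to\mathbb C^n$ of degree at most $d$, and $d\ge2$. We use Newton-like methods

$$x_{k+1}=x_k-A(x_k)^{-1}F(x_k)\quad(k\ge0), \tag{2}$$

among which Newton's method is the case $A=F'$. Freezing the operator gives the modified methods

$$x_{k+1}=x_k-A(x_0)^{-1}F(x_k)\quad(k\ge0). \tag{3}$$

Argyros [1], [2] noted that (3) converges under a weaker Kantorovich-type condition than (2). He proposed to enlarge the set of usable starting points by taking a finite number $N$ of steps of (3) and then passing to (2). The starting point must still be close to a solution. This raises two questions. How large is the set from which Newton's method really converges to $x^*$? Can finitely many Newton-like methods, combined in an order fixed in advance, do without any closeness hypothesis?

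For $n=1$ much is known about the first question. Przytycki [13] proved that the immediate basin of every root is unbounded. Friedman [6], Manning [11], and Hubbard, Schleicher and Sutherland [10] obtained lower bounds for the size of the basins. In particular, by [10] every basin contains a channel to infinity of definite width. These results rest on conformal mapping. For $n\ge2$, Hubbard and Papadopol [9] and Roeder [15] studied two quadratic equations in two unknowns. We know of no such result for general $n$ and $d$.

As to the second question, McMullen [12] proved that no single rational iteration in one variable, depending rationally on the polynomial, converges for an open dense set of polynomials and starting points if $d\ge4$. The Weierstrass and Ehrlich–Aberth methods are not generally convergent either [14], [7]. Shub and Smale [16] obtained general convergence by allowing complex conjugation. For $n=1$, Sumi [17] obtained almost sure convergence by drawing a relaxation factor at random from a sufficiently large disc at each step.

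Let $H$ be the homogeneous part of $F$ of degree $d$. We say that $F$ has *no zeros at infinity* if

$$H(x)\ne0\quad\text{for all }x\ne0. \tag{4}$$

This holds outside an algebraic hypersurface of $\mathcal P_d$. A zero $x^*$ is *simple* if $F'(x^*)$ is invertible. Its *basin* $\Omega(x^*)$ is the open set of points whose Newton iterates are all defined and converge to $x^*$. We write $U(a,r)$ for the open Euclidean ball with center $a$ and radius $r$.

Our main result, Theorem 2.1, says that under (4) every simple zero satisfies

$$\liminf_{R\to\infty}\frac{\operatorname{vol}(\Omega(x^*)\cap U(0,R))}{\operatorname{vol}U(0,R)}>0. \tag{5}$$

For $n\ge2$ we apply this to the combined method

$$x_{k+1}=x_k-B_kF'(x_k)^{-1}F(x_k),\quad B_k\in\mathcal B\quad(k\ge0), \tag{6}$$

where $\mathcal B$ is an explicit finite set of invertible matrices which contains $I$ and depends only on $n$. Each step has the form (2), with $A(x)=F'(x)B_k^{-1}$.

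Theorem 3.3 is a global counterpart of Argyros' result. For almost every $F$ there is an $N$ such that $N$ suitable steps of (6) carry any point outside a hypersurface into a Newton basin. Theorem 3.4 shows that one sequence $\{B_k\}$ gives convergence for almost all pairs $(F,x_0)$, in all degrees $d\ge2$. The resulting method uses no tests, norms, conjugations or random choices. We close with two examples.

## 2. GLOBAL CONVERGENCE ANALYSIS OF NEWTON'S METHOD

We recall three classical facts. See [5] and [8] for the first two; the third follows from the Łojasiewicz inequality [3].

**(F1)** Let $\Gamma\subset\mathbb C^p\times\mathbb C^q$ be an irreducible algebraic variety of dimension $q$ whose projection to $\mathbb C^q$ is proper. Then the projection is a branched covering with a finite number $D$ of sheets. The fibres, counted with multiplicity, are unordered $D$-tuples which depend continuously on the base point. Off an algebraic hypersurface they consist of $D$ distinct, locally holomorphic points.

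**(F2)** A locally square integrable function which is holomorphic off an analytic hypersurface extends holomorphically across it.

**(F3)** A continuous semialgebraic function on $\mathbb R^q$ is Hölder continuous on every compact set.

Where $F'(x)$ is invertible, put $v(x)=F'(x)^{-1}F(x)$ and $T(x)=x-v(x)$. Preimages under $T$ are always taken in this domain.

**Theorem 2.1.** *Let $n\ge1$ and $d\ge2$, let $F\in\mathcal P_d$ satisfy* (4), *and put $\rho=1-1/d$. Then:*

(a) *If $K\subset\mathbb C^n$ is a nonempty open set with $T^{-1}(K)\subset K$, there is an open ball $V$ such that $\rho^{-k}V\subset K$ for all $k\ge0$.*

(b) *The basin of every simple zero of $F$ contains such a sequence of balls, and satisfies* (5).

The proof needs some notation and two lemmas. We assume (4) throughout this section.

Since $H$ is proper, the homogeneous polynomial $J=\det H'$ is not identically zero. Put $\Sigma=\{J=0\}$, and call the points outside this cone *regular*. The map $F_\varepsilon(x)=\varepsilon^dF(x/\varepsilon)$ is polynomial in $(x,\varepsilon)$, and $F_0=H$. Euler's identity $H'(x)x=dH(x)$ gives, for regular $\xi$,

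$$\varepsilon\,v(y/\varepsilon)=F_\varepsilon'(y)^{-1}F_\varepsilon(y)\longrightarrow \xi/d\quad\text{as }(y,\varepsilon)\to(\xi,0). \tag{7}$$

Thus $T(x)$ is close to $\rho x$ far out in regular directions. The main difficulty, which is absent for $n=1$, is to exclude that $K$ reaches infinity only along $\Sigma$.

To describe the preimages under $T$, consider the equation

$$F_{\rho\varepsilon}(x)+F_{\rho\varepsilon}'(x)(\rho y-x)=0. \tag{8}$$

It is homogeneous in $(x,y,\varepsilon)$. For $(y,\varepsilon)=(0,0)$ it reads $(1-d)H(x)=0$, which forces $x=0$. By compactness, all its solutions therefore satisfy

$$\|x\|\le C(\|y\|+|\varepsilon|). \tag{9}$$

The solutions with $\det F'_{\rho\varepsilon}(x)\ne0$ form a graph over a Zariski open set of pairs $(x,\varepsilon)$. Their closure $\Gamma$ is thus an irreducible cone of dimension $n+1$. By (9), (F1) applies to its projection to $(y,\varepsilon)$.

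Let $D$ be the number of sheets and $X(y,\varepsilon)$ the fibre. Choose a conical hypersurface $\Delta\subset\mathbb C^{n+1}$ containing the branch locus and the projection of $\Gamma\cap\{\det F'_{\rho\varepsilon}(x)=0\}$. Being a cone, $\Delta$ meets each hyperplane $\varepsilon=\text{const}\ne0$ in a proper algebraic subset. Rescaling (8) gives

$$X(y,\varepsilon)=\rho\varepsilon\,T^{-1}(y/\varepsilon)\qquad(\varepsilon\ne0,\ (y,\varepsilon)\notin\Delta). \tag{10}$$

For $\varepsilon=0$, equation (8) becomes $H'(x)(y-x)=0$. Hence every element of $X(y,0)$ other than $y$ lies in $\Sigma$. The point $y$ itself belongs to $X(y,0)$ if $y$ is regular, and so for every $y$ by continuity.

If $\xi$ is regular, the implicit function theorem shows that near $(\xi,\xi,0)$ the variety $\Gamma$ is a single holomorphic sheet $x=\sigma_\varepsilon(y)$, with $\sigma_0(y)=y$. Near $(\xi,0)$ we have

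$$\|\sigma_\varepsilon(y)-y\|+\|\sigma_\varepsilon'(y)-I\|\le C|\varepsilon|,\qquad T\!\left(\frac{\sigma_\varepsilon(y)}{\rho\varepsilon}\right)=\frac y\varepsilon\quad(\varepsilon\neq0). \tag{11}$$

**Lemma 2.2.** *A nonempty open set $K$ with $T^{-1}(K)\subset K$ is unbounded.*

*Proof.* Suppose that $\bar U(a,r)\subset K\subset U(0,R)$, and fix $k\ge1$. For $y$ off an algebraic hypersurface, $T^{-k}(y)$ consists of $D^k$ locally holomorphic points. By (9) and (10), their norms are at most $C_k(1+\|y\|)$. For a linear form $\ell$ of norm one, put

$$s_m(y)=\sum_{x\in T^{-k}(y)}\ell(x)^m .$$

By (F2) and Liouville's theorem, $s_m$ is a polynomial of degree at most $m$. On $\bar U(a,r)$ it is bounded by $D^kR^m$. Bernstein's inequality, that is, the maximum principle on the complex lines through $a$, gives

$$|s_m(y)|\le D^kR^m\max\{1,\|y-a\|/r\}^m .$$

For finitely many complex numbers $z_i$ one has $\limsup_m|\sum_i z_i^m|^{1/m}=\max_i|z_i|$, as is seen from the poles of $\sum_i(1-z_it)^{-1}$. Since $\ell$ is arbitrary, we obtain

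$$\|x\|\le R\max\{1,\|T^k(x)-a\|/r\}$$

for a dense set of points $x$, and hence wherever $T^k$ is defined.

Take $x=s\xi$ with $\xi$ regular, and let $s\to+\infty$. By (7), $T^k(s\xi)/s\to\rho^k\xi$. Hence $1\le R\rho^k/r$, which is false for large $k$. □

Next we use the trace of a holomorphic $n$-form, a construction going back to Abel (see [8]). Let $\xi_0\ne0$ occur exactly $\mu$ times in $X(\xi_0,0)$. As $(y,\varepsilon)\to(\xi_0,0)$, exactly $\mu$ elements of $X(y,\varepsilon)$ tend to $\xi_0$. Denote this subtuple by $X_0(y,\varepsilon)$. Near $(\xi_0,0)$ it consists of the $\mu$ elements closest to $y$.

Let $\mathcal O$ be the ring of holomorphic germs at $(\xi_0,0)$. For $\varphi\in\mathcal O$ and $(y,\varepsilon)\notin\Delta$, put

$$\mathcal L\varphi(y,\varepsilon)=\sum_{x\in X_0(y,\varepsilon)}\varphi(x,\rho\varepsilon)\det\frac{\partial x}{\partial y}. \tag{12}$$

**Lemma 2.3.** (a) *Let $Q$ be a compact set near $\xi_0$, let $\varepsilon\ne0$ be small, and put $Q'=\bigcup_{y\in Q}X_0(y,\varepsilon)$. Then*

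$$\int_Q|\mathcal L\varphi(y,\varepsilon)|^2\,dy\le D\int_{Q'}|\varphi(x,\rho\varepsilon)|^2\,dx. \tag{13}$$

(b) *The operator $\mathcal L$ maps $\mathcal O$ into $\mathcal O$, and $\mathcal L\varphi(y,0)=\varphi(y,0)$.*

(c) *For every $M\ge1$, the operator $\prod_{i=0}^{M-1}(\mathcal L-\rho^i)$ maps $\mathcal O$ into $\varepsilon^M\mathcal O$.*

*Proof.* (a) Apply the Cauchy–Schwarz inequality to (12), and change variables on each sheet. The real Jacobian is $|\det\partial x/\partial y|^2$. No point $x$ is counted twice, since $x$ determines $y$ by (10).

(b) Integrating (13) over $\varepsilon$ in a small disc shows that $\mathcal L\varphi$ is square integrable near $(\xi_0,0)$. By (F2), $\mathcal L\varphi\in\mathcal O$.

Let $Q$ be a small closed ball of regular points near $\xi_0$, and let $\varepsilon\to0$. By (11), the term of (12) coming from the sheet $\sigma_\varepsilon$ tends to $\varphi(y,0)$ uniformly on $Q$. The other elements of $X_0(y,\varepsilon)$ are bounded and approach $\Sigma$ uniformly. They therefore fill a set whose volume tends to zero. By the argument of (a), the sum of their terms tends to zero in $L^2(Q)$. Thus $\mathcal L\varphi(\cdot,0)=\varphi(\cdot,0)$ on $Q$, and the identity theorem gives the assertion.

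(c) By (12) and (b),

$$(\mathcal L-\rho^i)(\varepsilon^i\psi)=\rho^i\varepsilon^i(\mathcal L\psi-\psi)\in\varepsilon^{i+1}\mathcal O\qquad(\psi\in\mathcal O).$$

Apply this for $i=0,\dots,M-1$ in turn. □

*Proof of Theorem 2.1.* (a) Put

$$\hat K=\{(y,\varepsilon):\varepsilon>0,\ y/\varepsilon\in\bar K\}.$$

By (10) and the continuity of $X$,

$$(y,\varepsilon)\in\hat K,\quad x\in X(y,\varepsilon)\quad\Longrightarrow\quad(x,\rho\varepsilon)\in\hat K. \tag{14}$$

Let $Z$ be the set of all $\xi\ne0$ for which $(\xi,0)$ lies in the closure of $\hat K$. It is invariant under positive dilations, and it is nonempty by Lemma 2.2. In Steps 1–3 we assume that $Z\subset\Sigma$ and derive a contradiction.

*Step 1: choice of a point of $Z$.* Let $r_1\le\dots\le r_D$ be the distances from $y$ to the elements of $X(y,\varepsilon)$. These are continuous semialgebraic functions of $(y,\varepsilon)$. By (F3) they are Hölder continuous, with some exponent $\alpha\in(0,1]$, for $\|y\|\le3$ and $|\varepsilon|\le1$. As $r_1(y,0)=0$, we have $r_1(y,\varepsilon)\le C|\varepsilon|^\alpha$ there.

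Let $(y,\varepsilon)\in\hat K$, with $\frac12\le\|y\|\le2$ and $\varepsilon$ small. Put $y_0=y$, and let $y_{k+1}$ be an element of $X(y_k,\rho^k\varepsilon)$ closest to $y_k$. By induction, $\|y_{k+1}-y_k\|\le C(\rho^k\varepsilon)^\alpha$. So $y_k$ converges to a point $\xi\ne0$, which belongs to $Z$ by (14), and

$$\|y-\xi\|\le C\varepsilon^\alpha/(1-\rho^\alpha). \tag{15}$$

Let $\mu$ be the *smallest* multiplicity of $\xi$ in $X(\xi,0)$ as $\xi$ ranges over $Z$. Let it be attained at $\xi_0\in Z$, with $\|\xi_0\|=1$. Then both $r_\mu(\cdot,0)$ and $J$ vanish on all of $Z$. Define $X_0$ and $\mathcal L$ at this point $\xi_0$, and put $\beta=\alpha^2$. By (15) and Hölder continuity, every $(y,\varepsilon)\in\hat K$ near $(\xi_0,0)$ satisfies

$$|J(y)|\le C\varepsilon^\beta,\qquad \|x-y\|\le r_\mu(y,\varepsilon)\le C\varepsilon^\beta\quad\text{for all }x\in X_0(y,\varepsilon). \tag{16}$$

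*Step 2: an almost invariant function.* Choose an integer $m\ge1$ with $\sqrt D\,\rho^{m\beta}<1$, and put $\varphi=J^m$. Choose a complex line through $\xi_0$ which is not contained in $\Sigma$. Let $\kappa\ge1$ be the order of vanishing of $\varphi$ at $\xi_0$ along this line. Then choose $M$ so large that

$$\rho^{2M}<(4D)^{-\kappa-1}, \tag{17}$$

and put

$$P=\prod_{i=1}^{M-1}\frac{\mathcal L-\rho^i}{1-\rho^i}\;\varphi .$$

By Lemma 2.3, $P(\cdot,0)=\varphi$ and $\mathcal LP-P\in\varepsilon^M\mathcal O$.

By the Weierstrass preparation theorem, $P$ is a unit times a monic polynomial of degree $\kappa$ in the coordinate along the chosen line. The set where such a polynomial has modulus at most $\eta$ is covered by $\kappa$ discs of radius $\eta^{1/\kappa}$. Hence there is a bounded neighborhood $W$ of $(\xi_0,0)$ such that

$$\operatorname{vol}\{y:(y,\varepsilon)\in W,\ |P(y,\varepsilon)|\le\eta\}\le C\eta^{2/\kappa}\quad\text{for all }\varepsilon\text{ and all }\eta>0. \tag{18}$$

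Shrink $W$ so that (16) holds on $W\cap\hat K$, and so that (13) holds on $W$ for the germs $1$, $P$ and $\varphi,\dots,\mathcal L^{M-1}\varphi$. We may also assume that $|\mathcal L1|\ge\frac12$ and $|\mathcal LP-P|\le C|\varepsilon|^M$ on $W$.

*Step 3: the contradiction.* Since $K$ is open and $\xi_0\in Z$, there are $\varepsilon_0>0$ and a closed ball $Q_0\subset\varepsilon_0K$ of positive radius such that $Q_0\times\{\varepsilon_0\}$ is as close to $(\xi_0,0)$ as we wish. Define

$$\varepsilon_k=\rho^k\varepsilon_0,\qquad Q_{k+1}=\bigcup_{y\in Q_k}X_0(y,\varepsilon_k).$$

The sets $Q_k$ are compact. By (14) and (16), the displacements from one generation to the next add up to at most $C\varepsilon_0^\beta/(1-\rho^\beta)$. So we can arrange that $Q_k\times\{\varepsilon_k\}\subset W\cap\hat K$ for all $k$.

From now on the constants $c,C>0$ may depend on all the choices made so far, but not on $k$. Write $\|\psi\|_k$ for the norm of $\psi(\cdot,\varepsilon_k)$ in $L^2(Q_k)$. Then (13) says

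$$\|\mathcal L\psi\|_k\le\sqrt D\,\|\psi\|_{k+1}. \tag{19}$$

Taking $\psi=1$ gives $\operatorname{vol}Q_k\ge c\,(4D)^{-k}$. Now choose $\eta$ so that the right side of (18) equals $\frac12\operatorname{vol}Q_k$. Then $|P|>\eta$ on at least half of $Q_k$, and so

$$\|P\|_k^2\ge c\,(\operatorname{vol}Q_k)^{\kappa+1}\ge c\,(4D)^{-k(\kappa+1)}. \tag{20}$$

On the other hand, (16) gives $\|\varphi\|_k\le C\rho^{km\beta}$. Since $P$ is a linear combination of $\varphi,\dots,\mathcal L^{M-1}\varphi$, (19) yields $\|P\|_k\le C\rho^{km\beta}$. By the choice of $m$, it follows that $D^{i/2}\|P\|_{k+i}\to0$ as $i\to\infty$. Moreover,

$$\|P\|_k\le\|\mathcal LP\|_k+C\rho^{kM}\le\sqrt D\,\|P\|_{k+1}+C\rho^{kM}.$$

We iterate this inequality. Since $\sqrt D\rho^M<1$ by (17), we get

$$\|P\|_k\le\frac{C\rho^{kM}}{1-\sqrt D\rho^M}.$$

In view of (17), this contradicts (20) for large $k$.

*Step 4: construction of $V$.* We have shown that $Z$ contains a regular point $\xi$. Choose $r>0$ so that (11) holds for $y\in U(\xi,2r)$ and small $\varepsilon$. There are arbitrarily small $\varepsilon_0>0$ for which $\varepsilon_0K\cap U(\xi,r)$ contains a ball $U(y_0,4\delta)$. Put $\varepsilon_k=\rho^k\varepsilon_0$ and

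$$\Phi_k=\sigma_{\varepsilon_{k-1}}\circ\dots\circ\sigma_{\varepsilon_0}.$$

If $\varepsilon_0$ is small, (11) shows that all $\Phi_k$ are defined on $U(\xi,r)$, that $\|\Phi_k'-I\|\le\frac12$ there, and that $\Phi_k(y_0)$ converges to a point $y_\infty$. For all large $k$ we obtain, by (11) and the contraction mapping principle,

$$\varepsilon_kK\supset\Phi_k(U(y_0,4\delta))\supset U(\Phi_k(y_0),2\delta)\supset U(y_\infty,\delta).$$

So $V=\varepsilon_{k_0}^{-1}U(y_\infty,\delta)$ has the required property if $k_0$ is large.

(b) Part (a) applies to $K=\Omega(x^*)$. Let $V\subset U(0,R_0)$. Given $R\ge R_0$, take the largest $k$ with $\rho^{-k}R_0\le R$. Then $\rho^{-k}V\subset\Omega(x^*)\cap U(0,R)$, and this ball has volume at least $(\rho R/R_0)^{2n}\operatorname{vol}V$. This proves (5). □

## 3. GLOBAL CONVERGENCE ANALYSIS OF THE COMBINED METHOD

Let $n\ge2$. Denote the standard basis by $e_1,\dots,e_n$ and the coordinates of $x$ by $x^{(j)}$, with indices taken modulo $n$. Define matrices $E_j$ by $E_jx=x^{(j)}e_{j+1}$.

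Fix a set $\Theta=\{t_0,\dots,t_n\}$ of positive numbers which are algebraically independent over $\mathbb Q$. By the Lindemann–Weierstrass theorem, one may take $e^{\sqrt p}$ for the first $n+1$ primes $p$. Put

$$\mathcal B=\{I,-I\}\cup\{I+\omega tE_j:\ \omega^4=1,\ t\in\Theta,\ 1\le j\le n\}. \tag{21}$$

A step of (6) thus keeps the Newton correction, reverses it, or adds a multiple of one of its coordinates to the next. Reversal of the Newton direction, governed there by the sign of the Jacobian, goes back to Branin [4].

We write $T_B(x)=x-Bv(x)$. A *word* $w$ is a finite sequence of elements of $\mathcal B$, and $T_w$ denotes the result of performing its steps from left to right. We shall use the following condition on $F$:

$$\text{for every }\xi\in\mathbb C^n\text{ and every }j\text{ there is }t\in\Theta\text{ with }J(\xi+te_j)\ne0. \tag{22}$$

By homogeneity, (22) remains true if $e_j$ is replaced by any nonzero multiple of $e_j$.

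**Lemma 3.1.** *Condition* (22) *holds for almost every $F\in\mathcal P_d$. It also holds whenever $H$ has algebraic coefficients and $J(e_j)\ne0$ for all $j$.*

*Proof.* Let $\mathbb K$ be the field generated by the coefficients of $H$. Suppose that $J(e_j)\ne0$ for all $j$, and that $\Theta$ is algebraically independent over $\mathbb K$. Then $t\mapsto J(\xi+te_j)$ is a nonzero polynomial over $\mathbb K(\xi)$. This field has transcendence degree at most $n$ over $\mathbb K$. So the $n+1$ elements of $\Theta$ cannot all be roots, and (22) holds.

The independence is clear if $\mathbb K$ is algebraic over $\mathbb Q$. In general, its failure forces the coefficients of $H$ to satisfy one of countably many nontrivial polynomial equations. The equations $J(e_j)=0$ are nontrivial as well. Hence the exceptional $F$ form a null set. □

By (7), for regular $\xi$,

$$\varepsilon\,T_B(y/\varepsilon)\longrightarrow(I-B/d)\,\xi\quad\text{as }(y,\varepsilon)\to(\xi,0). \tag{23}$$

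The matrices $I-B/d$ are invertible, so under (4) every $T_w$ is a dominant rational map. For $B=I+\omega tE_j$ we have $I-B/d=\rho S$, where

$$S=I-\frac{\omega t}{d-1}E_j .$$

We call these matrices $S$ the *shears*.

**Lemma 3.2.** *Assume* (22), *and let $\xi$ be regular. The points obtained from $\xi$ by finite sequences of shears, each applied at a regular point, are dense in $\mathbb C^n$.*

*Proof.* Let $Y$ be the closure of this set of points. If $z\in Y$ is regular, then $Sz\in Y$ for every shear $S$.

Let $z\in Y$ be regular with $z^{(j)}\ne0$. We claim that $z+\mathbb Ce_{j+1}\subset Y$. Parametrize this line by $z-\tau z^{(j)}e_{j+1}/(d-1)$, $\tau\in\mathbb C$. The shears with index $j$ act by $\tau\mapsto\tau+\omega t$, and the nonregular points correspond to a finite set $\Pi$ of parameters.

By (22), from every $\tau$ some step $t\in\Theta$ lands outside $\Pi$. Starting from $0$, we can therefore reach a parameter whose real part exceeds that of every point of $\Pi$. From there we move vertically by steps $\pm it_0,\pm it_1$. We then move by steps $\pm t_0,\pm t_1$ along a horizontal line which misses $\Pi$. Since $\mathbb Zt_0+\mathbb Zt_1$ is dense in $\mathbb R$, the parameters reached are dense in $\mathbb C$. This proves the claim.

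Now choose $j$ with $\xi^{(j)}\ne0$, and put $Y_l=\xi+\operatorname{span}(e_{j+1},\dots,e_{j+l})$ for $0\le l\le n$. The regular points with nonzero coordinate $j+l$ are dense in $Y_l$. By the claim, $Y_l\subset Y$ implies $Y_{l+1}\subset Y$. Hence $\mathbb C^n=Y_n\subset Y$. □

**Theorem 3.3.** *Let $n,d\ge2$, and let $F\in\mathcal P_d$ satisfy* (4) *and* (22) *and have only simple zeros. Then there are an integer $N$ and an algebraic hypersurface in $\mathbb C^n$ with the following property. For every $x_0$ outside the hypersurface, one can choose $B_0,\dots,B_{N-1}\in\mathcal B$ so that Newton's method, started from the iterate $x_N$ of* (6), *converges to a zero of $F$.*

*Proof.* The map $F$ is proper and hence has a zero. Let $\Omega$ be the union of the basins. By Theorem 2.1 there is an open ball $V$ with $\rho^{-k}V\subset\Omega$ for all $k\ge0$.

We first find $R$ and $N_1\ge1$ such that every $x$ with $\|x\|>R$ and $\det F'(x)\ne0$ is carried into $\Omega$ by a word of length at most $N_1$. If these do not exist, there are points $z_\nu\to\infty$, with $\det F'(z_\nu)\ne0$, such that no word of length at most $\nu$ carries $z_\nu$ into $\Omega$.

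Choose integers $k_\nu\to\infty$ with

$$\rho\le\rho^{k_\nu}\max\{\|z_\nu\|,\|v(z_\nu)\|\}\le1 .$$

Along a subsequence, $\rho^{k_\nu}(z_\nu,v(z_\nu))\to(\xi,\eta)\neq(0,0)$. By (4),

$$\|v(x)\|\ge\|F(x)\|/\|F'(x)\|\ge c\|x\|$$

for large $\|x\|$. Hence $\eta^{(j)}\ne0$ for some $j$. By (22) there is $t\in\Theta$ for which

$$\xi'=\xi-\eta-t\eta^{(j)}e_{j+1}$$

is regular. With $B=I+tE_j$ we have $\rho^{k_\nu}T_B(z_\nu)\to\xi'$.

By Lemma 3.2, some sequence of shears, say of length $p$, carries $\xi'$ through regular points into $V$. Let $w$ consist of $B$ followed by the corresponding $p$ elements of $\mathcal B$. By (23), $T_w(z_\nu)$ is defined for large $\nu$, and $\rho^{k_\nu-p}T_w(z_\nu)$ converges to a point of $V$. So $T_w(z_\nu)\in\Omega$ for large $\nu$, which is a contradiction.

It remains to treat the ball $\bar U(0,R)$. The compact set $\bar U(0,R)\setminus\Omega$ contains no zero of $F$. So there is $c>0$ such that $\|v(x)\|\ge\|F(x)\|/\|F'(x)\|\ge c$ at all of its points where $v$ is defined. The identity

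$$\|x-v(x)\|^2+\|x+v(x)\|^2=2\|x\|^2+2\|v(x)\|^2$$

shows that at such a point one of the choices $B=\pm I$ increases $\|x\|^2$ by at least $c^2$. Within $N_2=\lfloor R^2/c^2\rfloor+1$ steps we therefore enter $\Omega$ or leave $\bar U(0,R)$.

Put $N=N_1+N_2$. Outside an algebraic hypersurface, all the finitely many words of length at most $N$ are defined, and one of them leads into $\Omega$. Since $T(\Omega)\subset\Omega$, it can be padded with Newton steps to length $N$. □

The word in Theorem 3.3 depends on $F$ and $x_0$. We now remove this dependence.

**Theorem 3.4.** *For every $n\ge2$ there is a sequence $\{B_k\}$ in the set* (21) *with the following properties.*

(a) *The indices $k$ with $B_k\ne I$ have density zero.*

(b) *For every $d\ge2$ there is an open subset of $\mathcal P_d\times\mathbb C^n$, with complement of measure zero, such that for each $(F,x_0)$ in it method* (6) *is well defined and converges to a simple zero $x^*$ of $F$.*

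(c) *For these pairs and every $q\in(1,2)$, we have $\|x_k-x^*\|\le\exp(-q^k)$ for all large $k$.*

*Proof.* Let $\mathbb P$ be a probability measure on the disjoint union of the spaces $\mathcal P_d\times\mathbb C^n$, $d\ge2$, with the same null sets as Lebesgue measure. For every word $w$, the map $(F,x)\mapsto(F,T_w(x))$ is rational and dominant on each of these spaces. Preimages of null sets under it are therefore null.

*Captured pairs.* Let $h(w)$ be the number of letters of $w$ equal to $I$, minus the number of other letters. Call $w$ *balanced* if $h\ge0$ on all its initial segments. Fix $\Lambda>1$ with $\|I-B\|<\Lambda$ for all $B\in\mathcal B$. At a simple zero $x^*$ we have $T_B(x^*)=x^*$ and $T_B'(x^*)=I-B$. So there is $\delta>0$ such that

$$\det F'\ne0,\qquad\|T'\|<\Lambda^{-1},\qquad\|T_B'\|<\Lambda\ \ (B\in\mathcal B)\qquad\text{on }\bar U(x^*,\delta). \tag{24}$$

For balanced $w$, let $\mathcal C(w)$ be the set of pairs $(F,x_0)$ for which $T_w(x_0)$ is defined and

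$$\|T_w(x_0)-x^*\|<\delta\Lambda^{-h(w)} \tag{25}$$

for some zero $x^*$ and some $\delta$ satisfying (24). We use three properties of these sets.

- The set $\mathcal C(w)$ is open, since simple zeros depend continuously on $F$.
- By (24), inequality (25) persists, with the same $x^*$ and $\delta$, for every balanced extension of $w$.
- If $T_w(x_0)$ lies in the basin of a simple zero, then $(F,x_0)\in\mathcal C(wI^m)$ for all large $m$, because Newton's method converges quadratically. Here $I^m$ stands for $m$ letters $I$.

*Extension of a word.* Let $0<\gamma\le\frac12$. Call a word *$\gamma$-sparse* if, for every $i$, at most $\gamma i$ of its first $i$ letters differ from $I$. Such words are balanced, and their concatenations are $\gamma$-sparse. We claim that for every balanced $w$ there is a nonempty $\gamma$-sparse word $u$ with

$$\mathbb P(\mathcal C(wu))>1-\gamma. \tag{26}$$

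Let $\mathcal X_N$ be the set of pairs whose first component $F$ has the following property: almost every point is carried into the basin of a simple zero by some word of length $N$. These sets are measurable by Fubini's theorem, and they increase with $N$. Almost every $F$ satisfies (4) and (22) and has only simple zeros. By Theorem 3.3 we can thus fix $N$ with $\mathbb P(\mathcal X_N)>1-\gamma/2$.

Put $a=\lceil N/\gamma\rceil$ and $\theta=|\mathcal B|^{-N}$. For almost every pair in $\mathcal X_N\setminus\mathcal C(w)$, one of the words $wI^au'$, with $u'$ of length $N$, leads into the basin of a simple zero. Hence a single $u'$ does so for at least a fraction $\theta$ of the measure of this set. For large $m$ we obtain

$$\mathbb P\bigl(\mathcal X_N\setminus\mathcal C(wI^au'I^m)\bigr)\le(1-\theta/2)\,\mathbb P\bigl(\mathcal X_N\setminus\mathcal C(w)\bigr).$$

The block $I^au'I^m$ is $\gamma$-sparse. Repeating this construction finitely many times, with the same $N$, proves (26).

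*Conclusion.* Start with the empty word, and apply (26) for $\gamma=\frac12,\frac13,\dots$ in turn. This defines a sequence $\{B_k\}$ satisfying (a). Its initial segments $w_k$ are balanced, and $h(w_k)\to\infty$. The set $\bigcup_k\mathcal C(w_k)$ is open and has full measure. On it, (25) gives $x_k\to x^*$. This proves (b).

For (c) we may assume that $x_k\ne x^*$ for all $k$. Put $\lambda_k=-\log\|x_k-x^*\|$, so that $\lambda_k\to\infty$. For large $k$ we have $\lambda_{k+1}\ge2\lambda_k-C$ if $B_k=I$, and $\lambda_{k+1}\ge\lambda_k-C$ otherwise. By (a), $\liminf_k\lambda_k^{1/k}\ge2$, and (c) follows. □

**Remark 3.5.** (a) Under (4), choose $m$ starting points independently and uniformly in $U(0,R)$. By (5) and Bézout's theorem, for all large $R$ Newton's method finds *all* simple zeros with probability at least $1-d^n(1-c)^m$. Here $c>0$ depends on $F$ but not on $R$.

(b) The results are qualitative. In contrast with the one-variable estimates of [10], the lower bound in (5) depends on $F$. We give no explicit bound for $N$, no closed formula for $\{B_k\}$, and no estimate of the time before fast convergence sets in. Systems whose equations have different degrees do not satisfy (4) and are not covered.

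The first example shows that (4) cannot be omitted from Theorem 2.1.

**Example 3.6.** The system $F(z,w)=(z^2w-1,\ z^5w^2-1)$ has the single zero $(1,1)$, which is simple. With $a=z^{-2}w^{-1}$ and $b=z^{-5}w^{-2}$, we find

$$T(z,w)=\bigl(z(2-2a+b),\ w(-2+5a-2b)\bigr).$$

If $|z|,|w|\ge2$, then $|a|\le\frac18$ and $|b|\le\frac1{128}$. Both moduli then grow by a factor greater than $1.3$ at every step. So the basin of $(1,1)$ lies in $\{\min(|z|,|w|)<2\}$, which has density zero.

The second example shows that no combination of Newton's method with the modified Newton method can replace (6) in Theorem 3.4, even if the switching is adaptive.

**Example 3.7.** Let

$$p(z)=\tfrac18(3z^5-10z^3+23z),\qquad F(x)=\bigl(p(x^{(1)}),\dots,p(x^{(n)})\bigr),\qquad a=(1,\dots,1).$$

Then $p(\pm1)=\pm2$, $p'(\pm1)=1$ and $p''(\pm1)=0$. For $x,y\in\{a,-a\}$, the map

$$G(x,y)=x-F'(y)^{-1}F(x)$$

therefore has the value $-x$ and zero derivative. For small $\delta$, the set $W=\bar U(a,\delta)\cup\bar U(-a,\delta)$ contains no zero of $F$, and $G$ maps $W\times W$ into the interior of $W$. Both properties persist in a neighborhood of $F$ in $\mathcal P_5$.

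For all these systems, an iteration which starts in $W$ and takes its derivatives at current or earlier iterates never leaves $W$. By Theorem 3.4, method (6) converges for almost all of the same systems and starting points.
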